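\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exple}{Example}
\newcommand{\Perp}{\perp\!\!\!\perp}
\newcommand{\eq}{\triangleq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ssp}{\mathcal{S}}
\newcommand{\Fsp}{\mathcal{F}}

\title{The Optimal Directed Data-Processing Inequality for a Feedback Loop of Stochastic Blocks with Dependent Exogenous Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Derpich and {\O}stergaard showed that, in a feedback loop whose exogenous signals satisfy certain independence conditions, the directed information across a chain of blocks is at most that across its middle block. We determine by how much this inequality can fail when the exogenous signals have an arbitrary joint law. The blocks are causal, have constant delays, and may be non-linear and time varying.
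Our first main result bounds the excess by a sum of two mutual informations between exogenous signals. The bound is optimal for each joint law: blocks with private randomness come arbitrarily close to it within two additional loop delays. This gives a necessary and sufficient condition for the inequality to hold for all such blocks.
Our second main result is a bound for the causally conditioned inequality, with a necessary and sufficient condition when the first two blocks of the chain have no delay.
We then extend the first result to loops of any length and to sums of directed informations with disjoint return paths.
Finally, for deterministic blocks driven by stationary ergodic finite-alphabet signals, we find the largest outer directed information rate compatible with any positive bound on the inner one.
\end{abstract}

\section{Introduction}\label{sec:intro}
For a Markov chain $e\leftrightarrow x\leftrightarrow y\leftrightarrow u$, the data-processing inequality gives $I(e;u)\le I(x;y)$. Feedback destroys the Markov chain. The appropriate quantity is then Massey's directed information~\cite{massey90}, together with Kramer's causally conditioned version~\cite{kramer98}. As in~\cite{derost21}, we include in these the delay $\delta$ of the path from $\alpha$ to $\beta$:
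\begin{align*}
I(\alpha^k\to\beta^k)&\eq\sum_{i=1}^k I(\alpha^{i-\delta};\beta(i)\mid\beta^{i-1}),&
I(\alpha^k\to\beta^k\,\|\,c^k)&\eq\sum_{i=1}^k I(\alpha^{i-\delta};\beta(i)\mid\beta^{i-1},c^i).
\end{align*}
Here $\alpha^i=(\alpha(1),\dots,\alpha(i))$, which is empty if $i\le0$.

Derpich and {\O}stergaard~\cite{derost21} studied the loop
\begin{equation}\label{eq:loop}
u\xrightarrow{\ \Ssp_1,\;r\ }e\xrightarrow{\ \Ssp_2,\;p\ }x\xrightarrow{\ \Ssp_3,\;s\ }y\xrightarrow{\ \Ssp_4,\;q\ }u,
\end{equation}
in which causal blocks $\Ssp_1,\dots,\Ssp_4$ are driven by exogenous signals $r,p,s,q$. Write $\theta\eq(r,p,q)$ and let $\Perp$ denote independence. They proved the conservation law $I(x^k\to y^k)=I(\theta^k;y^k)$ for $s\Perp\theta$. From it they obtained the closed-loop data-processing inequality
\begin{equation}\label{eq:dpi}
I(e^k\to u^k)\le I(x^k\to y^k)
\end{equation}
for mutually independent $(r,p)$, $s$ and $q$, as well as a version causally conditioned on $q$.

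These hypotheses exclude, for example, a channel whose noise is correlated with the plant disturbance. In this paper we fix an arbitrary joint law of $(r,p,s,q)$ and ask how large a violation of~\eqref{eq:dpi} the blocks can produce from it.

\subsection{Main Contributions}
The blocks have constant delays $d_1,\dots,d_4\ge0$, with sum $d\ge1$. Unless stated otherwise they are \emph{stochastic}, meaning that each may use a private random seed (see Section~\ref{sec:system}). Define
\begin{equation}\label{eq:D}
D_k\eq I(r^k;q^k)+I(\theta^k;s^k)\in[0,\infty].
\end{equation}
Our \textbf{first main result}, proved in Section~\ref{sec:proof}, identifies $D_k$ as the optimal correction to~\eqref{eq:dpi}.

\begin{thm}[Optimal Closed-Loop Directed Data-Processing Inequality]\label{thm:main}
Fix any joint law of $(r,p,s,q)$, any constant delays with $d\ge1$, and any $k\in\mathbb N$.
\begin{enumerate}
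\item For all deterministic or stochastic blocks,
\begin{equation}\label{eq:main}
I(e^k\to u^k)\le I(x^k\to y^k)+D_k.
\end{equation}
\item For every real $\gamma<D_k$ there are stochastic blocks, with finite-valued internal signals, such that
\[
I(e^n\to u^n)>I(x^n\to y^n)+\gamma,\qquad\forall n\ge k+2d.
\]
\end{enumerate}
\end{thm}

Let $V_k$ be the supremum of $I(e^k\to u^k)-I(x^k\to y^k)$ over the stochastic blocks for which the second term is finite. The theorem gives, for every law,
\begin{equation}\label{eq:sandwich}
V_k\le D_k\le V_{k+2d}.
\end{equation}
Hence $\lim V_k/k=\lim D_k/k$ whenever the latter exists. If the exogenous signals are deterministic after time $k$, then $V_n=D_k$ for all $n\ge k+2d$. Example~\ref{ex:switch} shows that some additional time can be necessary. The case $D_k=0$ gives the following.

\begin{coro}\label{cor:iff}
For any constant delays with $d\ge1$, inequality~\eqref{eq:dpi} holds for all stochastic blocks and all $k$ if and only if $s\Perp(r,p,q)$ and $r\Perp q$.
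\end{coro}

\begin{rem}
This condition is strictly weaker than mutual independence of $(r,p)$, $s$ and $q$, since $p$ may depend on $(r,q)$ in any way. The arXiv version of \cite[Theorem~2]{derost21} also lists an alternative hypothesis, the mutual independence of $p$, $s$ and $(r,q)$. That hypothesis is not sufficient. Take $d_1=1$, the other delays zero, $p$ and $s$ constant, and $r(1)=q(1)$ a fair bit. With $e=r$, $u=q$ and $x,y$ constant, \eqref{eq:dpi} reads $1\le0$ at $k=1$.
\end{rem}

Our \textbf{second main result} concerns the causally conditioned inequality
\begin{equation}\label{eq:cdpi}
I(e^k\to u^k)\le I(x^k\to y^k\,\|\,q^k).
\end{equation}
Define $W_k$ like $V_k$, with $I(x^k\to y^k\,\|\,q^k)$ as the second term, and set
\[
A_k\eq\sum_{i=2}^k I(s^{i-1};q(i)\mid q^{i-1}),\qquad
C_k\eq I(r^k;q^k)+I(r^k,p^k;s^k\mid q^k)+A_k .
\]

\begin{thm}\label{thm:cond}
Fix any joint law of $(r,p,s,q)$ and any constant delays with $d\ge1$.
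\begin{enumerate}
\item For all deterministic or stochastic blocks and all $k$,
\[
I(e^k\to u^k)\le I(x^k\to y^k\,\|\,q^k)+C_k.
\]
\item With $n=k+2d$,
\begin{align}
W_n&\ge I(r^k;q^k)+I(r^k;s^k\mid q^k)+A_k&&\text{if } d_2=d_3=0,\label{eq:low1}\\
W_n&\ge I(r^k;q^k)+I(r^k,p^k;s^k\mid q^k)&&\text{if } q^n\leftrightarrow q^k\leftrightarrow s^k.\label{eq:low2}
\end{align}
\item If $d_2=d_3=0$, then \eqref{eq:cdpi} holds for all stochastic blocks and all $k$ if and only if $C_k=0$ for all $k$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:proofs}. When both conditions of part~2 hold, adding the two bounds gives $W_n\ge C_k/2$. If in addition $A_k=0$ or $I(p^k;s^k\mid r^k,q^k)=0$, then $W_n\ge C_k$. The hypotheses under which \eqref{eq:cdpi} appears in~\cite{derost21} amount to $(q,s)\Perp(r,p)$ and $A_k=0$. They imply $C_k=0$. The converse fails, for instance when $p=q=s$ is a dither independent of $r$.

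We prove two further results. Theorem~\ref{thm:long} extends Theorem~\ref{thm:main} to longer loops and to sums of directed informations with disjoint return paths. Theorem~\ref{thm:det} removes the private seeds: for stationary ergodic finite-alphabet signals, it gives the largest outer rate that deterministic blocks can achieve under a positive bound on the inner rate.

\subsection{Existing Related Results}
A three-signal form of~\eqref{eq:cdpi} was stated in~\cite{silder11} in order to bound data rates in networked control; a flaw in its proof is reported in~\cite{derost21}. The four-signal inequality goes back to~\cite{dersil13}. Other closed-loop inequalities and identities appear in~\cite{lieli11,weceil14,tanesf18}, and \cite{cuvtan22} treats an encoder and a decoder that share randomness. These results rest on independence or conditional independence assumptions. For a recent account of directed information see~\cite{tsusab26}. In open loop, Capela et al.~\cite{capcel20} used violations of data processing as lower bounds on causal influence. We know of no earlier determination of the largest violation of~\eqref{eq:dpi} for a given law.

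Our upper bounds combine two known arguments. One is the comparison of directed and mutual information in~\cite[Theorem~1]{derost21}. The other is dependence balance, due to Hekstra and Willems~\cite{hekwil89}, which also underlies the converse for secret-key agreement~\cite{maurer93,ahlcsi93} and is generalized in~\cite{gohkra}. Together they turn the conservation law into
\begin{equation}\label{eq:cons}
I(x^k\to y^k)\le I(\theta^k;y^k)\le I(x^k\to y^k)+I(\theta^k;s^k).
\end{equation}

The main new point is that \eqref{eq:main} is optimal for every law, using a single realization of the exogenous signals. Key agreement extracts $I(a;b)$ bits per copy from many independent copies of a pair $(a,b)$ \cite{maurer93,ahlcsi93}. From one copy, Li and Anantharam~\cite{liana} obtain an expected key length within a logarithmic term of $I(a;b)$, using a number of rounds that depends on the law. For our problem, Lemma~\ref{lem:embed} has an arbitrarily small loss and uses one message. Its device of hiding a true sample among independent ones is familiar from direct-sum arguments~\cite{barbra13}, from the convex-split lemma~\cite{ansdev17} and from~\cite{liana}. Our other constructions use the one-time pad and Cover's random binning~\cite{cover75}.

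\subsection{Outline of the Paper}
Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:proof} proves Theorem~\ref{thm:main}. Longer loops are treated in Section~\ref{sec:long}, and deterministic blocks and two examples in Section~\ref{sec:det}. Section~\ref{sec:conc} concludes. Appendix~\ref{app:lemma} contains the lemma behind the upper bounds, and Appendix~\ref{app:proofs} the remaining proofs.

\section{Preliminaries}\label{sec:prelim}
\subsection{Mutual Information}
Random variables take values in standard Borel spaces, functions are measurable, and logarithms are in base~2. Mutual informations lie in $[0,\infty]$. We use the following standard facts~\cite{pinsker64,gray11}.

The chain rule holds in $[0,\infty]$. In particular, if $a'$ is a function of $(a,c)$, then
\begin{equation}\label{eq:split}
I(a;b\mid c)=I(a';b\mid c)+I(a;b\mid a',c),
\end{equation}
so each term on the right is at most the term on the left.

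A hat denotes a finite-valued quantization. Along nested quantizers that generate the Borel sets,
\begin{equation}\label{eq:quant}
I(\hat a;\hat b\mid c)\uparrow I(a;b\mid c).
\end{equation}
Tuples may be quantized componentwise, and either argument may be left unquantized.

\subsection{System Description}\label{sec:system}
With deterministic blocks, the loop~\eqref{eq:loop} is
\begin{align*}
e(i)&=\Ssp_1(u^{i-d_1},r^i),& x(i)&=\Ssp_2(e^{i-d_2},p^i),\\
y(i)&=\Ssp_3(x^{i-d_3},s^i),& u(i)&=\Ssp_4(y^{i-d_4},q^i),
\end{align*}
where the maps may depend on $i$. The delay of a path is the sum of the delays of its blocks. It is $d_3$ from $x$ to $y$, and $d-d_1$ from $e$ to $u$.

A stochastic block has a seed as an additional argument. The seeds are independent of one another and of $(r,p,s,q)$. Appending each seed to the first sample of the corresponding exogenous signal makes the blocks deterministic and leaves $D_k$ unchanged. It therefore suffices to prove~\eqref{eq:main} for deterministic blocks.\footnote{Time-varying delays are allowed in~\cite{derost21}. Our proofs of the upper bounds apply to them provided each map $i\mapsto i-d_j(i)$ is non-decreasing, path delays being obtained by composing these maps.}

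\subsection{Two Bounds on the Directed Information}
Let $\delta$ be the delay from $\alpha$ to $\beta$, and let $v$ be a random variable. Comparing $I(\alpha^n\to\beta^n)$ term by term with $I(v;\beta^n)=\sum_i I(v;\beta(i)\mid\beta^{i-1})$ gives the following.
\begin{itemize}
\item[(B1)] If $\alpha^{i-\delta}$ is a function of $(v,\beta^{i-1})$ for every $i\le n$, then $I(\alpha^n\to\beta^n)\le I(v;\beta^n)$.
\item[(B2)] If $v$ is a function of $\alpha^{i-\delta}$ for every $i\le n$ at which $\beta(i)$ is not constant, then $I(\alpha^n\to\beta^n)\ge I(v;\beta^n)$.
\end{itemize}
Bound (B1) is the argument of~\cite[Theorem~1]{derost21}, and gives the left inequality in~\eqref{eq:cons}. The right inequality is Lemma~\ref{lem:balance} in Appendix~\ref{app:lemma} with $c$ constant.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
\subsection{The Upper Bound}
Let $c$ be any sequence such that $c^k$ is a function of $q^k$. For deterministic blocks,
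\begin{align}
I(e^k\to u^k)&\overset{(a)}{\le}I(r^k;u^k)\overset{(b)}{\le}I(r^k;q^k)+I(r^k;y^k\mid q^k)\nonumber\\
&\overset{(c)}{\le}I(r^k;q^k)+I(\theta^k;y^k\mid c^k).\label{eq:outer}
\end{align}
Step $(a)$ is (B1), since $e^{i-d+d_1}$ is a function of $(r^k,u^{i-d})$. Step $(b)$ holds because $u^k$ is a function of $(q^k,y^k)$, and $(c)$ follows from~\eqref{eq:split}. Taking $c$ constant and applying~\eqref{eq:cons} proves~\eqref{eq:main}.

\subsection{Transferring Dependence to an Independent Message}
The choice of $x$ constant and $y=s$ attains the right inequality in~\eqref{eq:cons}. It does not attain~\eqref{eq:main} in general, because information that $y$ carries about $p$ or $q$ can be lost in step~$(c)$. The next lemma moves the dependence between $\theta$ and $s$ onto a message generated by $\Ssp_1$, with arbitrarily small loss.

\begin{lem}\label{lem:embed}
Let $a,b,c$ be random variables, with $a$ and $b$ finite-valued, and let $\epsilon>0$. There are finite-valued $m,\xi,\eta$ such that $m\Perp(a,b,c)$, $\xi$ is a function of $(m,a)$ and an independent seed, $\eta$ is a function of $(\xi,b)$ and a further independent seed, and
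\begin{enumerate}
\item[(i)] $(m,\eta)\Perp a$;
\item[(ii)] $I(m;\eta)\ge I(\xi;\eta)+I(a;b)-\epsilon$;
\item[(iii)] $I(\xi;\eta\mid c)\le I(\xi;\eta)+I(b;c)+\epsilon$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $P$ be the law of $a$, restricted to its support, and let $Q(\cdot\mid a)$ be the conditional law of $b$. Let $m=(m_1,\dots,m_L)$ be i.i.d.\ with law $P$. Draw $J$ uniformly from $\{j:m_j=a\}$, and set $J=0$ if this set is empty. Put
\[
\xi\eq\big(J,(m_j)_{j\ne J}\big).
\]
To form $\eta=(\eta_1,\dots,\eta_L)$, draw $\eta_j$ from $Q(\cdot\mid m_j)$ independently for $j\ne J$, and set $\eta_J=b$ if $J\neq0$.

Given $(a,m,J)$, the law of $b$ is $Q(\cdot\mid a)$, which equals $Q(\cdot\mid m_J)$ if $J\ne0$. The law of $\eta$ given $(a,m,J)$ is therefore always $\prod_jQ(\cdot\mid m_j)$. Thus $(a,\xi)\leftrightarrow m\leftrightarrow\eta$. Since $m\Perp a$, this proves (i). It also gives
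\begin{equation}\label{eq:gain}
I(m;\eta)=I(m,\xi;\eta)=I(\xi;\eta)+I(m;\eta\mid\xi).
\end{equation}

Condition on a value of $\xi$ with $J\ne0$, and let $\pi_\xi$ be the conditional law of $a$. Then $m$ and $a$ determine each other, $b$ is still obtained from $a$ through $Q$, and $(\eta_j)_{j\ne J}$ is independent of $(a,b)$. If $J=0$, then $\xi$ determines $m$. Hence
\[
I(m;\eta\mid\xi)=\E\big[\mathbf 1\{J\ne0\}\,\iota(\pi_\xi)\big],
\]
where $\iota(\pi)$ is the mutual information across $Q$ with input law $\pi$.

For $j\ne0$ and a string $v$ of length $L-1$ containing $N_\alpha(v)$ copies of the symbol $\alpha$,
\[
\Pr\{a=\alpha,\ \xi=(j,v)\}=P(\alpha)\cdot P(\alpha)P^{\otimes(L-1)}(v)\cdot\frac1{1+N_\alpha(v)}.
\]
So, for $\xi=(j,v)$, the probability $\pi_\xi(\alpha)$ is proportional to $P(\alpha)^2/(1+N_\alpha(v))$. The count $N_\alpha(v)$ differs by at most one from the number of copies of $\alpha$ in $m$. As $L\to\infty$ we have $\Pr\{J=0\}\to0$, and the law of large numbers gives $\pi_\xi\to P$ in probability. Both $\iota$ and the entropy are bounded and continuous on the simplex, so
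\[
I(m;\eta\mid\xi)\to I(a;b),\qquad I(a;\xi)\to0.
\]
With~\eqref{eq:gain}, the first limit gives (ii) for large $L$.

Finally, the Markov chains $c\leftrightarrow(\xi,b)\leftrightarrow\eta$ and $\xi\leftrightarrow a\leftrightarrow(b,c)$ yield
\[
I(\xi;\eta\mid c)-I(\xi;\eta)\le I(c;\eta\mid\xi)\le I(c;b\mid\xi)\le I(b;c)+I(\xi;b\mid c)\le I(b;c)+I(a;\xi).
\]
The second limit now gives (iii) for large $L$.
\end{proof}

\subsection{The Lower Bound}\label{sec:lower}
Let $\hat r,\hat p,\hat q,\hat s$ be quantizations of $r^k,p^k,q^k,s^k$. Apply Lemma~\ref{lem:embed} with $a=\hat\theta\eq(\hat r,\hat p,\hat q)$ and $b=\hat s$. Let $m$ be the seed of $\Ssp_1$, and give the two seeds of the lemma to $\Ssp_2$ and $\Ssp_3$. All internal samples are constant except the following six, listed in causal order:
\begin{equation}\label{eq:schedule}
\begin{aligned}
e(k)&=(\hat r,m),\\
u(k+d-d_1)&=\hat q,\\
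e(k+d)&=\hat q,\\
x(k+d+d_2)&=\xi,\\
y(k+d+d_2+d_3)&=\eta,\\
u(k+2d-d_1)&=\eta.
\end{aligned}
\end{equation}
Each is a function of data available to its block. In particular, $\Ssp_2$ has received $\hat r$, $m$ and $\hat q$ by the time it emits $\xi$.

Let $n\ge k+2d$. Then $I(x^n\to y^n)=I(\xi;\eta)$. The signal $u$ is constant before time $k+d-d_1$, and $d-d_1$ is the delay from $e$ to $u$. By (B2) and part~(i) of the lemma,
\begin{equation}\label{eq:outerlow}
I(e^n\to u^n)\ge I(\hat r,m;\hat q,\eta)=I(\hat r;\hat q)+I(m;\eta).
\end{equation}
Part (ii) then gives
\[
I(e^n\to u^n)-I(x^n\to y^n)\ge I(\hat r;\hat q)+I(\hat\theta;\hat s)-\epsilon.
\]
By~\eqref{eq:quant}, the right-hand side exceeds $\gamma$ if the quantizers are fine enough and $\epsilon$ is small enough. This includes the case $D_k=\infty$.\qed

\section{Relationships Between Nested Directed Informations in Longer Loops}\label{sec:long}
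Keep the block $\Ssp_3$ from $x$ to $y$, and close the loop with $N\ge2$ blocks
\[
z_\nu(i)=\mathcal T_\nu(z_{\nu-1}^{\,i-\delta_\nu},w_\nu^i),\quad\nu=1,\dots,N,\qquad z_0=y,\quad z_N=x.
\]
The delays are constant, with $d\eq d_3+\delta_1+\dots+\delta_N\ge1$. For $0\le j<l\le N$, write $w_{(j,l]}\eq(w_{j+1},\dots,w_l)$. Let $w_{(0,0]}$ be empty and $\theta\eq w_{(0,N]}$. The path from $z_l$ to $z_j$ passes through $\Ssp_3$, and its return path consists of the blocks indexed by $(j,l]$.

\begin{thm}\label{thm:long}
Let $\Fsp\ne\{(0,N]\}$ be a non-empty family of pairwise disjoint intervals $(j,l]$. Fix any joint law of $(\theta,s)$ and any $k$, and set
\[
D_k(\Fsp)\eq I(\theta^k;s^k)+\sum_{(j,l]\in\Fsp}I\big(w^k_{(j,l]};w^k_{(0,j]}\big).
\]
For all deterministic or stochastic blocks,
\[
\sum_{(j,l]\in\Fsp}I(z_l^k\to z_j^k)\le I(x^k\to y^k)+D_k(\Fsp).
\]
Conversely, for every real $\gamma<D_k(\Fsp)$ there are stochastic blocks, with finite-valued internal signals, such that
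\[
\sum_{(j,l]\in\Fsp}I(z_l^n\to z_j^n)>I(x^n\to y^n)+\gamma,\qquad\forall n\ge k+2N^2d.
\]
\end{thm}

The loop~\eqref{eq:loop} has $N=3$, $(z_1,z_2,z_3)=(u,e,x)$ and $(w_1,w_2,w_3)=(q,r,p)$. Omitting horizons, the theorem gives the following optimal corrections.
\begin{center}
\begin{tabular}{ll}
\hline
Quantity compared with $I(x\to y)$&Correction\\
\hline
$I(e\to y)$&$I(\theta;s)$\\
$I(x\to u)$&$I(\theta;s)+I(r,p;q)$\\
$I(u\to y)+I(e\to u)+I(x\to e)$&$I(\theta;s)+I(r;q)+I(p;q,r)$\\
\hline
\end{tabular}
\end{center}

\begin{rem}
By the first row, the hypothesis $s\Perp\theta$ of~\cite[Theorem~5]{derost21} is necessary for its conclusion to hold for all stochastic blocks. By the second, $I(x^k\to u^k)\le I(x^k\to y^k)$ holds for all such blocks and all $k$ exactly when $(r,p)$, $q$ and $s$ are mutually independent. The last correction is the total correlation of the four exogenous signals.
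\end{rem}

\section{Deterministic Blocks: The Trade-off Between Inner and Outer Rates}\label{sec:det}
Without seeds, (B1) gives the additional constraint $I(e^n\to u^n)\le H(r^n)$. For stationary ergodic finite-alphabet signals, this is the only change in the largest outer rate. Bars denote entropy and information rates, and $\bar D\eq\bar I(r;q)+\bar I(\theta;s)$. For the loop~\eqref{eq:loop}, let
\[
F_n(R)\eq\tfrac1n\sup\big\{I(e^n\to u^n):\ I(x^n\to y^n)\le nR\big\},
\]
where the supremum is over deterministic blocks.

\begin{thm}\label{thm:det}
Let $(r,p,s,q)$ be jointly stationary and ergodic with a finite alphabet, and let the delays be constant with $d\ge1$. For every $R>0$,
\[
\lim_{n\to\infty}F_n(R)=\min\{\bar H(r),\ R+\bar D\}.
\]
\end{thm}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:main} and $I(e^n\to u^n)\le H(r^n)$. For the lower bound fix $0<\epsilon<R/2$, let $k=n-2d$, and put
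\[
R_1\eq\bar H(\theta\mid s)+\epsilon,\qquad R_2\eq\min\{\bar H(r\mid q),\ R+\bar I(\theta;s)-2\epsilon\}.
\]

By the Shannon--McMillan--Breiman theorem~\cite{gray11}, there are sets $T_k$ of realizations of $(\theta^k,s^k)$, with probability tending to one, on which every sub-tuple $\alpha$ of the four signals has probability $2^{-k\bar H(\alpha)+o(k)}$, uniformly. Call a value of a sub-tuple \emph{typical} if it is a projection of an element of $T_k$. Any value of a sub-tuple $\beta$ then has at most $2^{k\bar H(\alpha\mid\beta)+o(k)}$ typical extensions $(\alpha,\beta)$.

Draw independent uniformly random functions $f$, from the values of $\theta^k$ to $\lceil2^{kR_1}\rceil$ bins, and $g$, from the values of $r^k$ to $\lceil2^{kR_2}\rceil$ bins. Set $\xi\eq f(\theta^k)$ and $\kappa\eq g(r^k)$. Writing $\theta'=(r',p',q')$, define
\begin{align*}
Z_1&\eq\#\{\theta'\ne\theta^k:(\theta',s^k)\text{ typical},\ f(\theta')=\xi\},\\
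Z_2&\eq\#\{r'\ne r^k:(r',q^k)\text{ typical},\ g(r')=\kappa\},\\
Z_3&\eq\#\{\theta'\ne\theta^k:\theta'\text{ typical},\ f(\theta')=\xi,\ g(r')=\kappa\}.
\end{align*}
Then
\[
\E Z_1\le2^{-k\epsilon+o(k)},\quad
\E Z_2\le2^{k(\bar H(r\mid q)-R_2)+o(k)},\quad
\E Z_3\le2^{k(\bar H(\theta)-R_1-R_2)+o(k)}.
\]
In the last bound, the candidates with $r'=r^k$ contribute at most $2^{k(\bar H(\theta\mid r)-R_1)+o(k)}$, which is absorbed because $R_2\le\bar H(r)$. By Markov's inequality, we can fix $f$ and $g$ so that all three bounds hold up to a factor of four.

Use the schedule~\eqref{eq:schedule} without $m$ and without quantization. Block $\Ssp_3$ finds the first $\theta'$ with $(\theta',s^k)$ typical and $f(\theta')=\xi$, and outputs $\eta=g(r')$. If there is none, it outputs a fixed bin. All blocks are deterministic, and $\Pr\{\eta\ne\kappa\}\le\Pr\{T_k^c\}+\E Z_1\to0$. By Fano's inequality, $H(\eta\mid\kappa)$ and $H(\kappa\mid\eta)$ are $o(k)$.

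On $T_k$, the sequence $r^k$ lies in a list of size $1+Z_2$ determined by $(q^k,\kappa)$. Likewise, $\theta^k$ lies in a list of size $1+Z_3$ determined by $(\xi,\kappa)$. Conditioning on the indicator of $T_k$ and using Jensen's inequality, we get
\begin{align*}
H(r^k\mid q^k,\kappa)&\le k\big(\bar H(r\mid q)-R_2\big)+o(k),\\
H(\theta^k\mid\xi,\kappa)&\le k\big(\bar H(\theta)-R_1-R_2\big)^++o(k).
\end{align*}
The second bound gives $H(\xi,\kappa)\ge k\min\{\bar H(\theta),R_1+R_2\}-o(k)$. Hence
\[
I(x^n\to y^n)=I(\xi;\eta)\le k\big(R_1+R_2-\bar H(\theta)\big)^++o(k)\le k(R-\epsilon)+o(k),
\]
which is at most $nR$ for large $n$. The first bound and (B2) give
\[
I(e^n\to u^n)\ge I(r^k;q^k,\eta)\ge k\big(\bar I(r;q)+R_2\big)-o(k).
\]
Since $\bar I(r;q)+R_2=\min\{\bar H(r),R+\bar D-2\epsilon\}$, letting $\epsilon\to0$ finishes the proof.
\end{proof}

Thus, for these signals, an outer rate of $\min\{\bar H(r),\bar D\}$ can be approached with an arbitrarily small inner rate. We close with two examples that return to stochastic blocks.

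\begin{exple}[Gaussian signals and linear blocks]
Let $(\theta^k,s^k)$ be jointly Gaussian. Write $s^k=G\theta^k+v$ with $v\Perp\theta^k$, and assume $v$ has a non-singular covariance. Use~\eqref{eq:schedule} without quantization, with
\[
m\sim\mathcal N(0,\sigma^2I),\qquad\xi=m-G\theta^k,\qquad\eta=\xi+s^k=m+v.
\]
Then $(m,\eta)\Perp\theta^k$, so~\eqref{eq:outerlow} holds. In terms of differential entropies, $I(m;\eta)-I(\xi;\eta)=h(s^k\mid\xi)-h(v)$, which tends to $I(\theta^k;s^k)$ as $\sigma\to\infty$. So linear time-varying blocks with one Gaussian seed approach $D_k$.
\end{exple}

\begin{exple}[The additional time can be necessary]\label{ex:switch}
Let $d_1=1$ and the other delays be zero. Let $r$ be constant, and let the other exogenous signals be random only at time~1. There, $p$ and $q$ are independent fair bits, $s=q$ if $p=0$, and $s$ is an independent fair bit if $p=1$. Then $D_k=1/2$ for all $k$. For $k=1$ the schedule~\eqref{eq:schedule} ends at time~2, so $V_2=1/2$. In Appendix~\ref{app:proofs} we show that
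\begin{equation}\label{eq:switch}
V_1\le\frac12-\frac1{8\ln2}<0.32.
\end{equation}
At horizon~1 the system is an open chain. For this law, feedback strictly increases the largest violation.
\end{exple}

\section{Conclusions}\label{sec:conc}
For stochastic blocks with constant delays and any law of the exogenous signals, the largest violation of the closed-loop data-processing inequality is $I(r^k;q^k)+I(\theta^k;s^k)$, up to the shift of horizon in~\eqref{eq:sandwich}. The independence conditions needed for the inequality are those under which this quantity vanishes. The same quantity governs the rates achievable by deterministic blocks with stationary ergodic finite-alphabet signals.

We have not determined $V_k$ in general at a fixed horizon, nor its finite-horizon counterpart for deterministic blocks. For the causally conditioned inequality, even under both conditions in part~2 of Theorem~\ref{thm:cond}, our bounds can differ by a factor of up to two when $A_k$ and $I(p^k;s^k\mid r^k,q^k)$ are both positive.

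\appendix
\section{A Fundamental Lemma}\label{app:lemma}
The following is a causally conditioned form of the dependence-balance argument of~\cite{hekwil89} and \cite[Lemma~2.2]{ahlcsi93}. Its proof involves no subtraction, so infinite terms are allowed.

\begin{lem}\label{lem:balance}
Suppose that, for every $i\le k$, $x^{i-d_3}$ is a function of $(\theta^k,y^{i-1})$ and $y(i)$ is a function of $(x^{i-d_3},s^i)$. If $c^k$ is a function of $\theta^k$, then
\[
I(\theta^k;y^k\mid c^k)\le I(x^k\to y^k\,\|\,c^k)+\sum_{i=1}^kI(\theta^k;s(i)\mid s^{i-1},c^i).
\]
\end{lem}

\begin{proof}
Let $t_i\eq(x^{i-d_3},y^{i-1},c^i)$. The chain rule and two uses of~\eqref{eq:split} give
\begin{equation}\label{eq:leak}
I(\theta^k;y^k\mid c^k)\le\sum_{i=1}^kI(\theta^k;y(i)\mid y^{i-1},c^i)
=I(x^k\to y^k\,\|\,c^k)+\sum_{i=1}^kI(\theta^k;y(i)\mid t_i).
\end{equation}
Set $\Psi_0\eq0$ and $\Psi_i\eq I(\theta^k;s^i\mid t_i,y(i))$. Then
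\begin{align*}
I(\theta^k;y(i)\mid t_i)+\Psi_i&\overset{(a)}{=}I(\theta^k;s^i\mid t_i)
=I(\theta^k;s^{i-1}\mid t_i)+I(\theta^k;s(i)\mid s^{i-1},t_i)\\
&\overset{(b)}{\le}\Psi_{i-1}+I(\theta^k;s(i)\mid s^{i-1},c^i).
\end{align*}
Step $(a)$ is~\eqref{eq:split}, since $y(i)$ is a function of $(s^i,t_i)$. Step $(b)$ applies~\eqref{eq:split} to each term. For the first, which is zero if $i=1$, $t_i$ consists of $(t_{i-1},y(i-1))$ and a function of $(\theta^k,y^{i-1})$. For the second, induction on $i$ shows that $t_i$ is a function of $(\theta^k,s^{i-1})$.

By induction on the horizon,
\[
\sum_{i=1}^kI(\theta^k;y(i)\mid t_i)+\Psi_k\le\sum_{i=1}^kI(\theta^k;s(i)\mid s^{i-1},c^i).
\]
Dropping $\Psi_k\ge0$ and substituting in~\eqref{eq:leak} proves the lemma.
\end{proof}

\section{Proofs}\label{app:proofs}
\begin{proof}[Proof of Theorem~\ref{thm:cond}]
By the chain rule,
\[
I(\theta^k;s(i)\mid s^{i-1},q^i)=\sum_{j=i+1}^kI(q(j);s(i)\mid s^{i-1},q^{j-1})+I(r^k,p^k;s(i)\mid s^{i-1},q^k).
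\]
Summing over $i$ and exchanging the order of summation gives
\begin{equation}\label{eq:G}
\sum_{i=1}^kI(\theta^k;s(i)\mid s^{i-1},q^i)=A_k+I(r^k,p^k;s^k\mid q^k).
\end{equation}

\emph{Part 1.} Append the seeds to the exogenous signals, and let $c$ be the original sequence $q$. The seeds change neither $I(r^k;q^k)$ nor the sum in Lemma~\ref{lem:balance}. The claim follows from~\eqref{eq:outer}, that lemma and~\eqref{eq:G}.

\emph{Inequality~\eqref{eq:low1}.} Quantize each $s(i)$ to $\hat s(i)\in\mathbb Z_K$, and let the seed $m$ of $\Ssp_1$ be uniform on $\mathbb Z_K^k$. The non-constant samples are
\begin{gather*}
e(1)=x(1)=m,\qquad y(i)=m(i)+\hat s(i)\bmod K\quad(i\le k),\\
e(k+1)=r^k,\qquad u(k+1+d_4)=(y^k,q^k).
\end{gather*}
This is feasible because $d_2=d_3=0$, and it ends by time $n$. The sequence $y^k$ is uniform and independent of $q^k$. Therefore
\begin{align*}
I(x^n\to y^n\,\|\,q^n)&=k\log K-\sum_{i=1}^kH(\hat s(i)\mid\hat s^{i-1},q^i),\\
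I(e^n\to u^n)&=I(m,r^k;y^k,q^k)=I(r^k;q^k)+k\log K-H(\hat s^k\mid r^k,q^k).
\end{align*}
The difference is $I(r^k;q^k)+\sum_iI(r^k,q^k;\hat s(i)\mid\hat s^{i-1},q^i)$. By~\eqref{eq:G}, with $p$ omitted and $\hat s$ in place of $s$, it equals
\[
I(r^k;q^k)+I(r^k;\hat s^k\mid q^k)+\sum_{i=2}^kI(\hat s^{i-1};q(i)\mid q^{i-1}).
\]
Refining the quantizers and using~\eqref{eq:quant} gives~\eqref{eq:low1}.

\emph{Inequality~\eqref{eq:low2}.} Use the blocks of Section~\ref{sec:lower}, and take $c=q^t$ in Lemma~\ref{lem:embed}, where $t=k+d+d_2+d_3\le n$. Then $I(x^n\to y^n\,\|\,q^n)=I(\xi;\eta\mid q^t)$, and the assumed Markov chain gives $I(\hat s;q^t)=I(\hat s;q^k)$. By~\eqref{eq:outerlow} and parts (ii) and (iii) of the lemma,
\[
W_n\ge I(\hat r;\hat q)+I(\hat\theta;\hat s)-I(q^k;\hat s)-2\epsilon.
\]
Let $\epsilon\to0$ and refine $\hat\theta$ with $\hat s$ fixed. The right-hand side tends to $I(r^k;q^k)+I(r^k,p^k;\hat s\mid q^k)$. Refining $\hat s$ then gives~\eqref{eq:low2}.

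\emph{Part 3.} Sufficiency follows from part~1. Conversely, suppose $W_n\le0$ for all $n$. By~\eqref{eq:low1}, $A_k=0$ for all $k$. Hence, for $n>k$,
\[
I(q^n;s^k\mid q^k)=\sum_{j=k+1}^nI(q(j);s^k\mid q^{j-1})\le A_n=0.
\]
So \eqref{eq:low2} applies, and the other two terms of $C_k$ vanish as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
For the upper bound we may again assume deterministic blocks. Let $\delta$ be the delay from $z_l$ to $z_j$. Then $z_l^{i-\delta}$ is a function of $(w^k_{(j,l]},z_j^{i-d})$, and $z_j^k$ is a function of $(w^k_{(0,j]},y^k)$. By (B1),
\[
I(z_l^k\to z_j^k)\le I\big(w^k_{(j,l]};w^k_{(0,j]}\big)+\sum_{\nu=j+1}^lI\big(w_\nu^k;y^k\mid w^k_{(0,\nu-1]}\big).
\]
The intervals are disjoint, so the sums over $\nu$ add up to at most $I(\theta^k;y^k)$. Lemma~\ref{lem:balance} with $c$ constant completes the upper bound.

For the lower bound, quantize $w_\nu^k$ to $\hat w_\nu$ and $s^k$ to $\hat s\in\mathbb Z_K$, and let $\hat\theta\eq\hat w_{(0,N]}$. Let $(j^*,l^*]$ be the rightmost interval of $\Fsp$. Block $\mathcal T_{l^*}$ has a seed $m$, specified below. Put $v_{l^*}\eq(\hat w_{l^*},m)$ and $v_\nu\eq\hat w_\nu$ for $\nu\ne l^*$.

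Non-constant samples are emitted one at a time, at times $k,k+d,k+2d,\dots$. No path delay exceeds $d$. Each emitted sample is therefore available to the next block at every later emission time, and is included in the corresponding terms of the directed informations. There are three phases.
\begin{itemize}
\item \emph{Disclosure.} For $\nu=l^*,l^*-1,\dots,1$, in this order, $v_\nu$ is emitted on $z_\nu$ and relayed along $z_{\nu+1},\dots,z_{l^*}$.
\item \emph{Crossing.} If $l^*<N$, this phase follows disclosure. Blocks $\mathcal T_{l^*+1},\dots,\mathcal T_{N-1}$ pass on what they have received, together with their own $\hat w_\nu$. Then $\xi$ is emitted on $x$ and $\eta$ on $y$, where $m,\xi,\eta$ come from Lemma~\ref{lem:embed} with $a=\hat\theta$ and $b=\hat s$.

If $l^*=N$, this phase precedes disclosure. Here $m$ is uniform on $\mathbb Z_K$, $\xi=m$ is emitted on $x$, and $\eta=m+\hat s\bmod K$ is emitted on $y$.
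\item \emph{Relay.} Last, $\eta$ is relayed along $z_1,\dots,z_{j^*}$.
\end{itemize}
There are at most $N(N+1)/2+2N\le2N^2$ emissions. In both cases $I(x^n\to y^n)=I(\xi;\eta)$.

Let $(j,l]\in\Fsp$, and suppose $j\ge1$ or $l^*<N$. Then $z_l$ carries $v_{j+1},\dots,v_l$ before the first emission on $z_j$, and $z_j$ eventually carries $\hat w_{(0,j]}$ and $\eta$. By (B2),
\begin{equation}\label{eq:each}
I(z_l^n\to z_j^n)\ge I\big(v_{j+1},\dots,v_l;\hat w_{(0,j]},\eta\big)\ge I\big(\hat w_{(j,l]};\hat w_{(0,j]}\big).
\end{equation}
In the remaining case, $j=0$ and $l^*=N$, the last expression is zero and so is still a lower bound.

The rightmost interval is never in that remaining case, since $\Fsp\ne\{(0,N]\}$. For it, the middle term of~\eqref{eq:each} exceeds the last by
\[
B\eq I\big(\hat w_{(j^*,l^*]},m;\eta\mid\hat w_{(0,j^*]}\big).
\]
If $l^*<N$, Lemma~\ref{lem:embed} gives $B=I(m;\eta)\ge I(\xi;\eta)+I(\hat\theta;\hat s)-\epsilon$. If $l^*=N$, then $B=\log K-H(\hat s\mid\hat\theta)$ and $I(\xi;\eta)=\log K-H(\hat s)$, so the same inequality holds. Summing over $\Fsp$,
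\[
\sum_{(j,l]\in\Fsp}I(z_l^n\to z_j^n)-I(x^n\to y^n)\ge I(\hat\theta;\hat s)+\sum_{(j,l]\in\Fsp}I\big(\hat w_{(j,l]};\hat w_{(0,j]}\big)-\epsilon.
\]
The claim follows from~\eqref{eq:quant}.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:switch}]
All signals are taken at time~1, and $I(x;y)<\infty$. Note that $e\Perp p$ and $q\Perp(e,p,x)$. Let $\Delta(e,p,x)$ be the total variation distance between the laws of $y$ given $(e,p,x,q=0)$ and given $(e,p,x,q=1)$. Define $\Delta(e)$ in the same way, without conditioning on $(p,x)$. Set
\[
\tau\eq\E[\Delta(e,p,x)\mid p=0]\in[0,1],\qquad\lambda\eq I(p,x;y\mid e,q).
\]
Since $I(e;u)\le I(e;y\mid q)$, the chain rule gives
\begin{align*}
I(e;u)+\lambda&\le I(e,p,x;y\mid q)\le I(x;y)+I(e,p,q;y\mid x),\\
I(e,p,q;y\mid x)+I(e,p,q;s\mid x,y)&=I(e,p,q;s\mid x)\le I(e,p,q,x;s)=\tfrac12.
\end{align*}
The binary entropy of $t$ is at least $2\min\{t,1-t\}$, and $s=q$ when $p=0$. Hence
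\[
I(e,p,q;s\mid x,y)\ge\tfrac12H(q\mid e,x,y,p=0)\ge\tfrac12(1-\tau).
\]
Together these give $I(e;u)-I(x;y)\le\tau/2-\lambda$.

Next, $\Delta(e,1,x)=0$ and $\E[(1-2p)\Delta(e)]=0$. The triangle, Pinsker and Jensen inequalities yield
\[
\frac\tau2=\E\big[(1-2p)\big(\Delta(e,p,x)-\Delta(e)\big)\big]
\le2\,\E\,d_{\rm TV}\big(P_{y\mid e,p,x,q},P_{y\mid e,q}\big)\le\sqrt{2\lambda\ln2}.
\]
Thus $I(e;u)-I(x;y)\le\tau/2-\tau^2/(8\ln2)$. The right-hand side increases on $[0,1]$, and its value at $\tau=1$ is the bound in~\eqref{eq:switch}.
\end{proof}

\end{document}
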